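# Density estimation using the nucleolus: minimax rates in dimensions two to four

Claude

*Autonomous unpublished manuscript*

**Abstract:** A random sample of size $m$ determines a cooperative game whose Shapley value is known to be a kernel density estimator. We study the nucleolus of that game, played with Euclidean neighborhoods on a fine grid in $\mathbb{R}^d$. As the grid is refined, the nucleolus converges to the egalitarian allocation. For $d=2,3,4$ and a suitable bandwidth, its $L^1$ risk is $O(m^{-2/(d+5)})$, with no logarithmic factor, uniformly over the unimodal densities that are supported in the unit ball and bounded above and away from zero on their support. This is the minimax rate. Every additive solution has worst-case risk of order at least $m^{-1/(d+2)}$. For $d\ge5$, no deterministic bandwidth gives the fine-grid nucleolus the minimax rate.

**Key Words:** Cooperative Games, Density Estimation, Nucleolus, Minimax Rates, Unimodality.

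## 1 Introduction

García-Jurado, Méndez-Naya and Sánchez-Sellero (2004) associated a transferable utility game with a random sample, and proposed to estimate the density by a fair allocation of that game. They chose the Shapley value and obtained a binned kernel estimator. They also observed that other solution concepts could be used. This leaves a basic question open. Can cooperative game theory produce an estimator that statistics does not already have, and that is optimal where kernels are not?

The aim of this paper is to show that the nucleolus (Schmeidler (1969)) does so. We consider densities on the unit ball of $\mathbb{R}^d$ that have convex level sets and are bounded above and away from zero on their support. They may be discontinuous. The worst-case $L^1$ risks on this class are as follows.

| Estimator | Order of the risk |
|---|---|
| Best possible, $d\ge2$ | $m^{-2/(d+5)}$ |
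| Any additive solution, $d\ge2$ | at least $m^{-1/(d+2)}$ |
| Nucleolus on a fine grid, $d=2,3,4$ | $m^{-2/(d+5)}$ |
| Nucleolus on a fine grid, $d\ge5$ | at least $(\log m/m)^{1/d}$ |

The nucleolus is computable in polynomial time for fixed $d$, and it imposes no shape constraint. The upper bound also holds for multimodal densities whose level sets are $R$-convex.

On the line, the corresponding rate $m^{-1/3}$ is classical; see Birgé (1989) for the Grenander estimator. In higher dimensions, Hartigan (1987), Polonik (1995) and Tsybakov (1997) estimate convex level sets by optimizing over convex sets, and Walther (1997) treats level sets that satisfy rolling-ball conditions. The minimax rate in the table follows from standard entropy and hypercube arguments. Our contribution is that a solution concept attains it.

The level sets of our estimator minimize a nonlocal perimeter of the type studied by Chambolle et al (2012), so the estimator is a relative of total variation denoising. For the latter, Hütter and Rigollet (2016) and Sadhanala et al (2016) give risk bounds under first-order regularity, and Zhang (2026) gives elementwise bounds in the plane.

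The boundaries of those level sets resemble interfaces in a random field, whose fluctuations were predicted by Grinstein and Ma (1982) and Villain (1982). Dembin et al (2025) proved the predictions for graphs with quadratic energy. We borrow their idea of deforming the random environment without changing its law. Our interfaces are not graphs and our energy is not quadratic, so we replace their shear by an incompressible bending.

In section 2 we describe the game and identify the limit of its nucleolus. In section 3 we obtain the statistical results from a proposition on random interfaces, which is proved in section 4. Section 5 contains some final comments.

## 2 The nucleolus of the density estimation game

Let $X_1,\dots,X_m$ be independent observations with density $f$ on $\mathbb{R}^d$, $d\ge2$. We write $|A|$ for Lebesgue measure, $B(x,r)$ for open balls and $B$ for the closed unit ball. The positive constants $c,C$ may change from line to line.

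Divide $\mathbb{R}^d$ into the cells $J_i=\delta(i+[0,1)^d)$, $i\in\mathbb{Z}^d$. Put $\bar J_i=\cup\{J_r\mid |r-i|\le k\}$, using the Euclidean norm, and call $h=k\delta$ the bandwidth. The game is

$$v(S)=\frac{1}{m\delta^d}\,\#\{j\mid X_j\in\cup_{i\in S}\bar J_i\},$$

on the set $N$ of players with $v(\{i\})>0$. For $d=1$ this is the game of García-Jurado et al (2004).

It is a concave cost game, and it is the sum of $m$ games, one for each observation. Let $W_j=\{i\mid X_j\in\bar J_i\}$. The core consists of the allocations obtained by distributing the weight of each $X_j$ within $W_j$. The Shapley value distributes it equally.

The nucleolus lexicographically maximizes the increasingly ordered vector of slacks $v(S)-x(S)$. We denote by $\hat f_\nu$ the density whose value on $J_i$ is the nucleolus payoff of $i$, and is zero if $i\notin N$.

Given bounded sets $\Omega_1,\dots,\Omega_m$ of positive measure, let $\mathcal C(\Omega)$ be the set of functions $\frac1m\sum_j g_j$ in $L^2$, where $g_j$ is a density on $\Omega_j$. This set is closed and convex. For $\Omega_j=B(X_j,h)$, we call its element of least $L^2$ norm the *egalitarian estimator* $\hat f$. It is the continuous version of the solution of Dutta and Ray (1989); see also Huber and Strassen (1973) and Fujishige (1980).

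**Lemma 1** *Let $g=\frac1m\sum_j g_j$ have least norm in $\mathcal C(\Omega)$, and let $\ell_j$ be the essential infimum of $g$ on $\Omega_j$. Then $g_j$ is carried by $\{g=\ell_j\}$, $\ell_j\le1/|\Omega_j|$, and $g(x)=\max\{\ell_j\mid x\in\Omega_j\}$ almost everywhere, with $\max\emptyset=0$.*

**Proof.** Optimality gives $\int gg_j\le\int g\tilde g$ for every bounded density $\tilde g$ on $\Omega_j$. This is the first assertion. The others follow because $g\ge\ell_j$ on $\Omega_j$, $\int g=1$, and $g>0$ only where some $g_j>0$. □

We always use this version of $\hat f$.

**Theorem 1** *There is $C=C(d)$ such that, for every sample and every $k\ge Cm$,*

$$\|\hat f_\nu-\hat f\|_1\le C\,m^{3d+4}k^{-1/2}.$$

**Proof.** Multiply $v$ by $m\delta^d$, and let $x$ be the nucleolus. All the $W_j$ have the same cardinality $K\ge ck$. The slack of $N\setminus U$ is

$$e(U)=x(U)-\#\{j\mid W_j\subset U\}.$$

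Since $x$ is in the core, $e\ge0$. Since $e$ is submodular, both $e(U\cup U')$ and $e(U\cap U')$ are at most $e(U)+e(U')$.

The nucleolus also lies in the prekernel (Peleg and Sudhölter (2007)). Hence, for $i\ne l$,

$$\min\{e(U)\mid l\in U,\ i\notin U\}=\min\{e(U)\mid i\in U,\ l\notin U\}\le e(\{i\})=x_i.$$

Let $U_t=\{i\mid x_i>t\}$. For $l\in U_t$ and $i\notin U_t$, choose $U_{li}$ containing $l$ but not $i$, with $e(U_{li})\le t$. Delete the players that belong to no $W_j\subset U_{li}$. This lowers $e$ by their total payoff, so it does not delete $l$. We may therefore take $U_{li}$ to be a union of sets $W_j$.

These sets generate $q\le(m+1)^{d+1}$ atoms, by Sauer's lemma for balls. In the identity $U_t=\cup_l\cap_iU_{li}$, one representative of each atom suffices. Thus

$$e(U_t)\le q^2t.\tag{1}$$

For $t=m/K$, the set $U_t$ has fewer than $K$ players, so $e(U_t)=x(U_t)$. Hence $\max_ix_i\le q^2m/K$. Let $y$ be the core allocation of least norm. Then $x(U_t)-y(U_t)\le e(U_t)$, and (1) gives

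$$\|x-y\|^2\le\langle x,x-y\rangle=\int_0^{\max x_i}\big(x(U_t)-y(U_t)\big)\,dt\le q^6m^2/K^2.$$

There are at most $mK$ players, so the corresponding densities are at $L^1$ distance at most $q^3\sqrt{m/K}$.

By averaging over cells, the density corresponding to $y$ has least norm in $\mathcal C(\Omega)$ for $\Omega_j=\cup_{i\in W_j}J_i$. These windows, and also the balls $B(X_j,h)$, lie between the balls of radii $h\pm\sqrt d\,\delta$ about $X_j$. Let $g$ be the least-norm element for either family, and $g'$ the one for the smaller balls.

By Lemma 1, $g_j\le m/|\Omega_j|$, so $g_j$ has mass at most $Cm/k$ outside the smaller ball. Restricting and renormalizing each $g_j$ gives $\|g'\|_2\le(1+Cm/k)\|g\|_2$. Since $g'\in\mathcal C(\Omega)$,

$$\|g'-g\|_2^2\le\|g'\|_2^2-\|g\|_2^2\le Cm/(kh^d).$$

The supports have measure at most $Cmh^d$. Thus $\|g'-g\|_1\le Cm/\sqrt k$ for both families, and the theorem follows. □

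From now on we take $k\ge m^{6d+10}$, so that $\|\hat f_\nu-\hat f\|_1\le C/m$ for large $m$. For $k=m^{6d+10}$ the number of players is polynomial in $m$. The nucleolus of a concave game can then be computed in polynomial time (Faigle et al (2001)).

## 3 Statistical properties of the nucleolus estimator

A set is *$R$-convex* if its complement is a union of open balls of radius $R$. Fix $R>0$, $0<t_0\le1/(2|B|)$ and $t_1\ge2/|B|$. Let $\mathcal F$ be the class of densities such that:

- $f$ vanishes outside $B$, and $t_0\le f\le t_1$ on $\{f>0\}$;
- the set $\{f\ge t\}$ is $R$-convex for every $t>0$.

Let $\mathcal U\subset\mathcal F$ be the subclass of unimodal densities, those for which these sets are closed and convex.

Our first result is local, and assumes nothing about $f$ outside one ball.

**Theorem 2** *Let $2\le d\le4$ and $h=m^{-2/(d+5)}$, and let $t$ belong to a fixed compact subinterval of $(0,\infty)$. Let $\lambda\ge1$ and $x\in B(z,R-\lambda h)$. If $f\le t$ on $B(z,R)$, then*

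$$P\big(\hat f(x)>t+\lambda h\big)\le Ce^{-c\lambda}+Cm^{-2}.$$

*If $f\ge t$ on $B(z,R)$, the same bound holds for $P(\hat f(x)<t-\lambda h)$. The constants depend only on $d$, $R$ and the interval.*

The proof compares $\hat f$ with an auxiliary problem. Let $Y_1,\dots,Y_n$ be independent and uniform on the torus $\mathbb T=\mathbb R^d/4\mathbb Z^d$, and let $\mu$ give mass $|\mathbb T|/n$ to each of them. Fix a center $o$, a radius $R_*\in[\frac14,\frac12]$, a unit vector $e$ and a sign. Let $\vartheta(x)$ be the angle between $x-o$ and $e$. For parameters $w,\lambda>0$ define

$$\sigma(x)=\pm(R_*-\operatorname{dist}(x,o)),\qquad L^2=w/\lambda,\qquad \omega(x)=w+\frac hw(1-\cos\vartheta(x)).$$

Let $V$ be $h\sigma/L^2$, truncated at $\pm\frac12$, and put

$$W=\max\Big\{\mu(D)+\int_O(1+V)\ \Big|\ \operatorname{dist}(D,O)\ge h\Big\}.$$

Only finitely many choices of $D\cap\{Y_j\}$ matter, so the maximum is attained. By enlarging the two sets we obtain a *saturated* optimal pair, in which each set consists of all the points at distance at least $h$ from the other.

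**Proposition 1** *Let $2\le d\le4$ and $c_0>0$. There are $c,C>0$ with the following property. If $nh^{(d+5)/2}\ge c_0$, $\lambda\ge C$ and $\lambda h\le w\le\frac1{32}$, then with probability at least $1-Ce^{-cw/h}-Cn^{-3}$ every saturated optimal pair satisfies*

$$\{\sigma<-\omega\}\subset D,\qquad\{\sigma>\omega\}\subset O.$$

**Proof of Theorem 2.** We may assume that $m$ and $\lambda$ are large and that $\lambda\le\log^2m$. Pass to a suitable ball of half the radius, rescale, and multiply $\lambda$ by a constant. It then suffices to treat the ball $B(0,1)$, the point $x=(1-8\lambda h)e$ and the thresholds $s=(1\pm\varepsilon)t$, where $\varepsilon=32\lambda h$.

*Comparison when $f\le t$.* Take $n=\lfloor(1+\varepsilon/4)mt|\mathbb T|\rfloor$ and $t'=n/(m|\mathbb T|)$, so that each $Y_j$ has mass $1/(mt')$. Except with probability $Ce^{-c\varepsilon^2m}$, we can arrange that the observations in $B(0,1)$ are among the $Y_j$. Indeed, embed the sample in a Poisson process of intensity $(1+\varepsilon/8)mf$. Embed its restriction to the ball in a homogeneous process on $\mathbb T$ of intensity $(1+\varepsilon/8)mt$, and embed the latter in the $n$ uniform points.

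Put $E=\{\hat f>s\}$. Suppose that $(D,O)$ is optimal, $O\subset B(0,1-h)$, and $V\le\varepsilon/2$ almost everywhere on $S=E\cap O$. We claim that $|S|=0$.

Let $J$ index the observations with $\ell_j>s$ whose balls meet $O$. They are among the $Y_j$ and are not in $D$. If $|S|>0$, Lemma 1 gives $\#J/m\ge\int_S\hat f>s|S|$. Add these observations to $D$ and remove $S$ from $O$. Their balls lie in $E$, so the new pair is feasible. Its value has increased by more than $(s/t'-1-\varepsilon/2)|S|\ge0$, a contradiction.

*Comparison when $f\ge t$.* Take $n=\lceil(1-\varepsilon/4)mt|\mathbb T|\rceil$. The reverse coupling makes every $Y_j$ in $B(0,1)$ an observation. Put $E=\{\hat f<s\}$. Suppose that $\mathbb T\setminus O\subset B(0,1-h)$ and that $V\ge-\varepsilon/2$ almost everywhere on $S=E\setminus O$.

The points $Y_j\in D$ whose level in Lemma 1 is less than $s$ send all their weight to $S$. Keep in $D$ only the other points $Y_j$, and add $S$ to $O$. The new pair is feasible. If $|S|>0$, its value has increased by more than $(1-\varepsilon/2-s/t')|S|\ge0$. Thus again $|S|=0$.

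*Moving the sphere.* Put $w_j=2^{-j}/32$, $R_0=\frac12$ and $R_{j+1}=R_j-2w_j-h/w_j$. Let $j_*$ be the first index with $w_j<\lambda h$. Then $R_j\ge\frac14$ for $j\le j_*$. Let $Q_j$ be the ball of radius $R_j$ and center $(1-8w_j-R_j)e$.

For $j<j_*$, apply Proposition 1 with $w=w_j$ to the boundary of $Q_j+6w_je$. Take $\sigma$ positive inside in the first case and negative inside in the second. The relevant set, $O$ or $\mathbb T\setminus O$, then lies between the regions

$$\{|y-o|<R_j-\omega(y)\}\quad\text{and}\quad\{|y-o|\le R_j+\omega(y)\}.$$

The first contains the ball with center $o+(h/w_j)e$ and radius $R_j-w_j-h/w_j$, and hence contains $Q_{j+1}$. The second lies in $B(0,1-h)$, because $|o|\ge\frac7{16}$ and

$$|y|\le|o|+|y-o|-\tfrac18(1-\cos\vartheta(y))\qquad\text{when }|y-o|\ge\tfrac14.$$

If $j=0$, or if $E\cap Q_j$ is null, almost every point of $E$ inside the sphere is within $16w_j$ of it. There $|V|\le16\lambda h=\varepsilon/2$. Outside the sphere, $V$ has the favorable sign. The comparison therefore shows that $E\cap Q_{j+1}$ is null.

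By induction $E\cap Q_{j_*}$ is null. Now $x\in Q_{j_*}$, and $\hat f$ is almost surely constant near $x$. Summing the failure probabilities over $j$ proves the theorem. □

We shall use twice the following observation of Kneser (1951). Write $d_D$ for the distance to a closed set $D$, and let $\pi$ be a nearest-point map. For $0<q\le1$, put $p_q(x)=\pi(x)+q(x-\pi(x))$. Since $\langle\pi(x)-\pi(y),x-y\rangle\ge0$, we have $|p_q(x)-p_q(y)|\ge q|x-y|$. Consequently,

$$d_D(p_q(x))=q\,d_D(x),\qquad|p_q(S)|\ge q^d|S|.\tag{2}$$

**Theorem 3** *Let $2\le d\le4$ and $h=m^{-2/(d+5)}$. Then, for large $m$,*

$$\sup_{f\in\mathcal F}E\|\hat f_\nu-f\|_1\le C\,m^{-2/(d+5)}.$$

**Proof.** By Theorem 1 it suffices to bound $E\|\hat f-f\|_1=2E\int_{B(0,2)}(\hat f-f)_+$.

Let $Z_t$ be the set of $z$ with $|z|\le R+2$ such that $B(z,R)$ misses $\{f\ge t\}$. For $x\in B(0,2)$ and $0<w<R$ define

$$F_w(x)=\inf\{t>0\mid d_{Z_t}(x)<R-w\}\le t_1.$$

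By $R$-convexity, $\{F_w>t\}\cap\{f<t\}$ is contained in $\{R-w\le d_{Z_t}<R\}$. This set has measure at most $Cw$, by (2) with $q=1-w/R$. Integrating over $t$ gives $\int(F_w-f)_+\le Cw$.

Let $\lambda$ be an integer between $1$ and $\lambda_1=\lceil\log^2m\rceil$, and let $\mathcal E_\lambda$ be the event $\{\hat f(x)>F_{\lambda h}(x)+2\lambda h\}$. If $F_{\lambda h}(x)<t_0$, then $f$ vanishes on $B(x,h)$, so $\hat f(x)=0$. Otherwise Theorem 2 applies with $t=F_{\lambda h}(x)+\lambda h$. In both cases $P(\mathcal E_\lambda)\le Ce^{-c\lambda}+Cm^{-2}$.

Let $\mathcal E_0$ be the sure event. Since $\hat f\le Ch^{-d}\le Cm$,

$$(\hat f-f)_+(x)\le\sum_{\lambda=1}^{\lambda_1}I_{\mathcal E_{\lambda-1}}\big((F_{\lambda h}-f)_+(x)+2\lambda h\big)+Cm\,I_{\mathcal E_{\lambda_1}}.$$

Taking expectations and integrating over $x$ gives $Ch$. □

An additive solution of the game gives a *linear* estimator, of the form $\frac1m\sum_jK(x,X_j)$. Here $K$ may be any measurable function, depending on $m$. This includes the kernel estimators of all orders with deterministic bandwidths.

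**Theorem 4** *For every $d\ge2$ and all large $m$:*

1. *The minimax $L^1$ risk over $\mathcal U$ is of exact order $m^{-2/(d+5)}$.*
2. *Every linear estimator has maximum risk over $\mathcal U$ at least $c\,m^{-1/(d+2)}$.*
3. *For every deterministic $h>0$, the risk of $\hat f_\nu$ at the uniform density on $B$ is at least $c(\log m/m)^{1/d}$.*

*In particular, for $d\ge2$, the nucleolus estimator can attain the minimax rate over $\mathcal U$ with a deterministic bandwidth if and only if $d\le4$.*

**Proof.** *Part 1.* The convex subsets of $B$ have an $\varepsilon$-net, for the measure of the symmetric difference, of log-cardinality $C\varepsilon^{-(d-1)/2}$ (Dudley (1974)). Discretizing the levels gives a $C\varepsilon$-net of $\mathcal U$ of log-cardinality $C\varepsilon^{-(d+1)/2}$. The minimum distance estimator of Yatracos (1985) therefore has risk at most $C(\varepsilon+(m\varepsilon^{(d+1)/2})^{-1/2})$. Take $\varepsilon=m^{-2/(d+5)}$.

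For the lower bound use polar coordinates $(r,\theta)$, and consider the densities on $B$ proportional to

$$2-r^2+\kappa\varepsilon\sum_{i,j}\pm\,a\Big(\frac{r-r_i}{\varepsilon}\Big)b_j(\theta).$$

The radial bumps have disjoint supports in $[\frac14,\frac34]$. The $b_j$ are rescaled bumps of mean zero on disjoint caps of radius $\sqrt\varepsilon$. There are of order $\varepsilon^{-(d+1)/2}$ terms.

For small $\kappa$ these densities are strictly decreasing in $r$ on $[\frac14,\frac34]$. The perturbation has derivatives of orders $\kappa\sqrt\varepsilon$, $\kappa$, $\kappa/\sqrt\varepsilon$ and $\kappa/\varepsilon$ with respect to $\theta$, $\theta\theta$, $r\theta$ and $rr$. Implicit differentiation shows that each perturbed level surface $r=r(\theta)$ has first and second derivatives $O(\kappa)$. It is therefore convex, and all the densities belong to $\mathcal U$.

Changing one sign moves the density by order $\varepsilon^{(d+3)/2}$ in $L^1$, and by $O(\kappa^2/m)$ in squared Hellinger distance. Assouad's lemma (Tsybakov (2009)) gives the lower bound $c\varepsilon$.

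*Part 2.* Let $\varrho$ be the maximum risk, which we may assume small. Put $Pq(x)=\int_BK(x,y)q(y)\,dy$. Then $\|Pf-f\|_1\le\varrho$ on $\mathcal U$.

For $|\xi|\ge1$, let $q_\xi$ be $e^{i\xi\cdot x}$ minus its mean on $B$. For $q=0$, $\operatorname{Re}q_\xi$ or $\operatorname{Im}q_\xi$, the density

$$\frac1{|B|}\Big(1+\frac{\xi\cdot x+q(x)}{6|\xi|}\Big),\qquad x\in B,$$

is a nondecreasing function of $\xi\cdot x$, and belongs to $\mathcal U$. Hence $\|Pq_\xi-q_\xi\|_{L^1(B)}\le C\varrho|\xi|$. It follows that $\|Pq_\xi\|_{L^1(B)}\ge c$ for $1\le|\xi|\le\Xi=c'/\varrho$.

Let $X$ be uniform on $B$ and $Z=K(x,X)-EK(x,X)$, so that $Pq_\xi(x)=|B|\,E(Ze^{i\xi\cdot X})$. Let $A(x)$ be the expected absolute value of the average of $m$ copies of $Z$. Then $\int_BA\le2\varrho$.

By Klass (1980), the solution $\theta$ of $mE\min(Z^2,\theta|Z|)=\theta^2$ satisfies $\theta\le CmA(x)$. Thus the part of $Z$ with $|Z|>\theta$ has $L^1$ norm at most $CA(x)$, and the rest has $L^2$ norm at most $C\sqrt mA(x)$. By Plancherel's theorem, the average of $|Pq_\xi(x)|$ over $1\le|\xi|\le\Xi$ is at most $CA(x)(1+\sqrt m\,\Xi^{-d/2})$. Integration gives $c\le\varrho(1+\sqrt m\,\varrho^{d/2})$, as required.

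*Part 3.* It suffices to consider $\hat f$. If $mh^d\le(\log m)/(4d)$, then for each $x\in B$ we have $P(\hat f(x)=0)\ge(1-h^d)^m\ge m^{-1/(2d)}$. This gives the bound.

Otherwise put $\bar h=\min(h,\frac12)$. Choose $c\bar h^{1-d}$ disjoint pairs of balls of radius $\bar h/8$, the two centers in each pair lying on one ray at distances $1\pm\bar h/4$ from the origin. If some observation in the inner ball has $\ell_j\ge1/(2|B|)$, then $\hat f$ has mass at least $c\bar h^d$ in the outer ball. If none does, they all send their weight to $\{\hat f<1/(2|B|)\}$, where $|\hat f-f|\ge\hat f$.

So each pair contributes to $2\|\hat f-f\|_1$ at least the minimum of $c\bar h^d$ and the empirical mass of its inner ball. Since $m\bar h^d\ge1$, the risk is at least $c\bar h$. □

## 4 Proof of Proposition 1

We shall examine the point where the interface between $D$ and $O$ is farthest from the sphere, relative to $\omega$. Near that point the interface is almost flat. Bending the random points then shows that its height approximately solves $\Delta u=u/L^2$, and this rules out a large extremum.

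### Step 1. The good event

Except with probability $Cn^{-3}$, there is a map $T$ that sends Lebesgue measure on $\mathbb T$ to $\mu$ and moves no point by more than $\rho=Cn^{-1/d}\log n$. This is the matching theorem of Leighton, Shor and Yukich, in the form given by García Trillos and Slepčev (2015). Since $d\le4$, we have $\rho/h\le Cn^{-c}$.

We fix two test functions on $\mathbb R^{d-1}$, in which balls are denoted by $B'_r$. Let $\varphi$ be a smooth radial density supported in $B'_{1/2}$. Let $\psi_1$ be the radial solution of

$$\Delta\psi_1=2^{d-1}\varphi(2\,\cdot)-\varphi$$

supported in $B'_{1/2}$. Choose $\kappa\in(0,1)$ with $2\kappa^2\|\psi_1\|_1\le\frac1{20}$.

The space $(\Delta-1)C_c^\infty$ is dense in $L^1$, because $\Delta u=u$ has no nonzero bounded solution. We can therefore choose $K_0\ge1$ and $\chi\in C_c^\infty(B'_{K_0/2})$ with

$$\|(\Delta-1)\chi-\kappa^{1-d}\varphi(\cdot/\kappa)\|_1\le\tfrac1{20}.$$

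Put $\psi_2=K_0^{d-3}\chi(K_0\,\cdot)$ and $\alpha=\alpha(r)=(r/(\lambda L))^{1/8}$. A *test* consists of:

- a height $H=2^iw$, $i\ge0$;
- a point $z$ of a fixed $L$-net of the sphere, with $\omega(z)\le H$, and coordinates $(x',y)$ at $z$ whose $y$-axis points along $\nabla\sigma(z)$;
- a pair $(\psi,r)$, equal to $(\psi_1,2^{-j}\kappa L)$ with $j\ge0$ or to $(\psi_2,K_0L)$, with $r\ge H$;
- a sign, and a center in a grid of spacing $\alpha r$ in $B'_{2L}$.

Move the origin of $x'$ to that center, and put

$$s(x')=\pm\alpha H\psi(x'/r),\qquad\xi(x',y)=\big(-y\nabla s,\ s+\tfrac12y^2\Delta s\big).$$

The field $\xi$ is divergence free. Let $\Psi$ be its time-one flow, which moves the points with $|y|\le9H$ by at most $C\alpha H$. Put

$$U=B'_r\times(-10H,10H),\qquad U_0=B'_r\times(-5H,5H).$$

Let $U_0^-$ and $U^-$ be the parts of $U\setminus U_0$ and $U\setminus\Psi U_0$ in $\{y<0\}$. Extend $\Psi|_{U_0}$ to a measure-preserving bijection of $U$, modulo null sets, and by the identity outside $U$. Let $\mu'$ and $W'$ correspond to the points $\Psi Y_j$. The test *succeeds* if

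$$|W'-W|,\quad\big|\mu(U_0^-)-|U_0^-|\big|,\quad\big|\mu'(U^-)-|U^-|\big|\ \le\ h\alpha^2H^2r^{d-3}.\tag{3}$$

Given the points outside $U$, the variables $W$ and $W'$ have the same law. Moving one point changes either of them by at most $|\mathbb T|/n$. Apply the bounded differences inequality conditionally, and Bernstein's inequality to the numbers of points in $U$, $U_0^-$ and $U^-$. The probability of failure is at most $Ce^{-cQ}$, where

$$Q=nh^2\alpha^4H^3r^{d-5}\ge c\,nh^2H^{(d+1)/2}(L/r)^{1/2}\ge c\,(H/h)(L/r)^{1/2}.$$

Here we used $L^2\le H/\lambda$, $r\le K_0L$ and $d\le4$.

For given $H$ and $r$, there are at most $C(H/h)^{d-1}$ choices of $z$ and $C(L/(\alpha r))^{d-1}$ centers. Since $\lambda\le H/h$, these numbers are polynomial in $H/h$ and $L/r$. Summing over the dyadic values of $H$ and $r$, all the tests succeed except with probability $Ce^{-cw/h}$.

It remains to prove that, for large $\lambda$, the conclusion holds whenever $T$ exists and all the tests succeed. Suppose that it fails along a sequence with $\lambda\to\infty$. Then $n\to\infty$ and $L\to0$. We pass to subsequences freely.

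### Step 2. An extremal point

Put $I=T^{-1}(D)$, $A=\mathbb T\setminus O$ and $G=A\setminus I$. Call a pair of sets admissible if the image of the first under $T$ is at distance at least $h$ from the second. Admissibility is a condition on pairs of points. Points at distance at least $h+\rho$ are always compatible, and points at distance less than $h-\rho$ never are.

Among admissible pairs, $(I,O)$ maximizes $\int_Ia+\int_Ob$, where $a=1$ and $b=1+V$. Equivalently, it minimizes

$$\int_Gb+\int_IV.\tag{4}$$

These properties are unchanged by the exchange $(I,O,a,b,\sigma)\leftrightarrow(O,I,b,a,-\sigma)$.

Call $x$ *wrong* if $\sigma(x)>0$ and $x\notin O$, or if $\sigma(x)<0$ and $x\notin D$. Choose a wrong point $x_*$ at which $|\sigma|/\omega$ is at least $1$ and within a factor $1+o(1)$ of its supremum over wrong points. Put $M=|\sigma(x_*)|\ge w\ge\lambda h$. In this step and the next we make the exchange if necessary, so that $\sigma(x_*)=M$. In either case, saturation shows that $A\cap B(x_*,3h)$ contains a ball of radius $h/2$.

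Write $B_r=B(x_*,r)$ and $F(r)=|A\cap B_r|$. Comparison with $(I\setminus B_{r+2h},O\cup B_r)$ gives

$$\int_{G\cap B_r}b+\int_{I\cap B_r}V\le\tfrac32\big(F(r+2h)-F(r)\big).\tag{5}$$

Let $4h\le r\le M/8$. On $B_r$ we have $V\ge v_0=\frac12\min(hM/L^2,1)$. The $h/2$-neighborhood of $I\cap B_{r-h}$ lies in $A\cap B_r$. The Brunn–Minkowski inequality, together with $F(r)\ge ch^d$, therefore gives

$$|G\cap B_r|+F(r)-F(r-h)\ge ch\,F(r)^{1-1/d}.$$

Combining this with (5), we obtain

$$F(r+2h)^{1/d}\ge(1+cv_0)F(r-h)^{1/d}+ch.$$

Iteration shows that $F(r)\ge cr^d$ in this range. After $j$ iterations it also gives $F^{1/d}\ge c(h/v_0)((1+cv_0)^j-1)$, whereas $F^{1/d}\le Cjh$. Hence $v_0M\le Ch$. Since $M/h\to\infty$, this means that $M\le CL$.

Near the sphere, $|\nabla\log\omega|\le C\sqrt h/w=o(1/L)$. Consequently,

$$|\sigma|\le(1+o(1))M\quad\text{at every wrong point within distance }O(L)\text{ of }x_*.\tag{6}$$

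### Step 3. Flatness

Use coordinates $\zeta=(x-x_*)/M$, with the last axis along $\nabla\sigma(x_*)$. Put $h'=h/M\to0$ and $\gamma=\lim M^2/L^2$. Locally uniformly, $b\to1$ and $V/h'\to\gamma(1+\zeta_d)$.

By (5), $G$ has measure $O(h')$ in each fixed ball. The function $\min\{1,d_O/(h-\rho)\}$ is $0$ on $O$ and $1$ on $I$. In the new coordinates its gradient is at most $(1+o(1))/h'$ on $G$. Compactness in $BV$ shows that $I$ and $A$ converge locally in measure to a set $E$, whose perimeter in each open ball is at most the lower limit of the measure of $G$ in that ball divided by $h'$.

We claim that $E$ locally minimizes

$$\operatorname{Per}(E)+\gamma\int_E(1+\zeta_d).$$

Let $E'$ differ from $E$ in a compact subset of $B(0,r)$. Approximate $E'$ locally, in measure and perimeter, by a smooth set $E''$. Let $O''$ be its complement, and let $I''$ consist of the points at distance at least $(h+\rho)/M$ from $O''$. The measure of the gap $G''$ between them, divided by $h'$, converges to the perimeter of $E''$.

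Fix $\epsilon>0$ and take a shell of width $2h'$ between the radii $r$ and $r+\epsilon$. Use $(I'',O'')$ inside it, $(I,O)$ outside it, and $(I\cap I'',O\cap O'')$ on it. The resulting pair is admissible. On the shell, its gap is contained in $G\cup G''\cup(I\triangle I'')$.

By averaging, we can choose the shell so that this set has measure at most $(Ch'/\epsilon)(|(E'\triangle E'')\cap B(0,r+1)|+o(1))$ there. Divide (4) by $h'$ and pass to the limit. Then let $E''\to E'$ and $\epsilon\to0$. This proves the claim.

By (6), $\{\zeta_d<-2\}\subset E\subset\{\zeta_d\le0\}$. The bound $F(r)\ge cr^d$ shows that $0\in\partial E$. In dimensions at most seven, the boundary of such a minimizer is smooth (Maggi (2012)). Its mean curvature at $0$ is $-\gamma$, and it is nonnegative because $E$ lies in a half-space. Hence $\gamma=0$.

In those dimensions, a nontrivial set that minimizes perimeter in all of $\mathbb R^d$ is a half-space (Giusti (1984), Theorem 17.3). Thus $E=\{\zeta_d<0\}$.

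Undo the exchange. Choose $H=2^iw$ with $2M\le H<4M$, and let $z$ be the net point nearest to $x_*$. Then $\omega(z)\le H$. Within distance $O(L)$ of $z$ we have $\sigma=y+O(L^2)=y+o(M)$. By (6), in this region $D$ and $I$ contain $\{y\le-H\}$, and $O$ contains $\{y\ge H\}$. Define the height of $A$ by

$$u(x')=\int_{-5H}^{5H}\big(I_A-I_{\{y<0\}}\big)(x',y)\,dy,$$

so that $|u|\le H$. Let $\bar u(r)=r^{1-d}\int u(x')\varphi((x'-x_*')/r)\,dx'$. We have proved that

$$H/L\to0,\qquad|\bar u(r)|=(1+o(1))M\quad\text{whenever }r\asymp H.\tag{7}$$

### Step 4. The volume of thin layers

Consider a test with this $z$ and $H$, and with $r\ge KH$. Here $K$ is a large constant to be chosen, on which the constants $C$ below do not depend. Put

$$\eta=\eta(r)=\sqrt{H/r}+H/L+\sqrt{\rho/h}+\alpha(r).$$

We may assume that $\eta$ is small. We claim that

$$|G\cap U|\le h|B'_r|(1+C\eta^2).\tag{8}$$

Replace $(I,O)$ in $U$ by $(\{y<-h-\rho\},\{y\ge0\})$. Remove both sets from the collar $\{r\le|x'|<r+2h,\ |y|\le2H\}$. The new pair is admissible, and the collar has measure at most $ChHr^{d-2}$. In this region $|V|\le ChH/L^2$. Thus (8) follows from the minimality of (4). The same argument applies with $r+h$ in place of $r$.

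Next we claim that, for $0<\tau\le\eta h$,

$$|\{h\le d_D<h+\tau\}\cap U|\le\tau|B'_r|(1+C\eta).\tag{9}$$

Call this set $S$, and put $q=h/(h+\tau)$. Choose $J$ so that $\beta=1-q^J\in[\eta,2\eta]$. By (2), the sets $p_{q^j}(S)$, $1\le j\le J$, are disjoint subsets of $\{q^Jh\le d_D<h\}$. Each has measure at least $(1-\beta)^d|S|$, and lies over $B'_{r+h}$.

The set $\{\rho<d_D<h\}$ is contained in $G$. Every vertical line meets $\{\rho<d_D<q^Jh\}$ in length at least $q^Jh-\rho$. Therefore (8) gives

$$J(1-\beta)^d|S|\le h|B'_{r+h}|(\beta+C\eta^2).$$

Since $\beta\le J\tau/h$, this proves (9).

### Step 5. Bending

Put $\Lambda=\alpha H^2/r^2$, and define

$$D'=(D\setminus U)\cup\Psi(D\cap U_0)\cup U^-,\qquad A'=\{d_{D'}<h\}.$$

The sets $A$ and $A'$ agree outside $B'_r\times(-3H,3H)$. In the band $|y|\le5H$ we use $\Psi$ to denote the flow itself, which is the identity for $|x'|\ge r/2$. We first show that

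$$|\Psi^{-1}A'\cap U_0|-|A\cap U_0|\le-h\int u\,\Delta s+Ch\Lambda\eta\,r^{d-1}.\tag{10}$$

The symmetric part $\mathsf S$ of the derivative of $\xi$ has vertical entry $y\Delta s$, horizontal block $-y\nabla^2s$, and mixed entries $\frac14y^2\nabla\Delta s$. Thus $|\mathsf S|\le C\Lambda$ and $|\nabla\mathsf S|\le C\Lambda/H$, and the mixed entries are $O(\Lambda H/r)$.

Let $p=(x',y)$ satisfy $|y|\le3H$ and $\Psi p\in A'$. Choose $x\in D$ with $|\Psi p-\Psi x|<h$, and write $p-x=l\nu$, where $\nu$ is a unit vector with vertical component $\nu_y$. Along the flow, points move by $O(\alpha H)$ and the direction of their difference changes by $O(\alpha H/r)$. Differentiating the logarithm of their distance gives

$$\log\frac{|\Psi p-\Psi x|}{l}=\int_0^1\nu\cdot\mathsf S(x+tl\nu)\nu\,dt+O(\Lambda\alpha)\ge\nu_y\Big(y-\frac l2\Big)\Delta s(x')-C_1\Lambda(1-\nu_y)-C\Lambda\eta.$$

For the inequality, note that $1-\nu_y^2$, $|\nu_y^2-\nu_y|$ and $|\nu_y^3-\nu_y|$ are all at most $2(1-\nu_y)$. Define

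$$\theta(p)=h\big((y-h/2)\Delta s(x')+C_1\Lambda\big),\qquad\Phi(p)=(x',\,y+\theta(p)).$$

If $l\le h-|\theta|$, then $|\Phi(p)-x|\le h$. Otherwise $l=h(1+O(\Lambda))$, and the preceding inequality gives

$$|\Phi(p)-x|\le l+\theta\nu_y+Ch\Lambda^2<h+\tau,\qquad\tau=h\Lambda(C_1+C\eta).$$

Thus $\Psi^{-1}A'\cap U_0$ is contained in $\Phi^{-1}\{d_D<h+\tau\}$; for $|y|>3H$ this inclusion is immediate. We have $\tau\le\eta h$ when $K$ is large.

Let $\tilde u\ge u$ be the height of $\{d_D<h+\tau\}$. Since $\Phi$ is affine on each vertical line, the height of the preimage is

$$\frac{\tilde u-hC_1\Lambda+\frac12h^2\Delta s}{1+h\Delta s}=\tilde u-hC_1\Lambda-h\Big(u-\frac h2\Big)\Delta s+O\big(\Lambda(h\Lambda+\tilde u-u)\big).$$

By (9), $\int_{B'_r}(\tilde u-u)\le hC_1\Lambda|B'_r|+Ch\Lambda\eta r^{d-1}$. The terms in $C_1$ cancel and $\int\Delta s=0$, which proves (10).

Next we show that

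$$\int_{A'}V-\int_AV=\frac h{L^2}\int us+O(h\Lambda\eta\,r^{d-1}).\tag{11}$$

Replacing $V$ by $hy/L^2$ costs $O(hHr^{d-1})$. The flow changes distances by a factor $1+O(\Lambda)$. So by (8) and (9), $A'$ and $\Psi A$ differ in the band by a set of measure $O(hr^{d-1})$. Replacing $A'$ by $\Psi A$ therefore costs $O(h^2Hr^{d-1}/L^2)$. Since $h,L^2\le H/\lambda$, the ratio of either cost to $h\Lambda r^{d-1}$ is at most $C(r/L)^2/(\lambda\alpha)\le C\alpha$.

Now put $\Pi=\{y<0\}$. The vertical coordinate of $\Psi p$ is $y+s(x')+O(\alpha H^2/r)$. Changing variables in the band gives

$$\int y\,(I_{\Psi A}-I_{\Psi\Pi})=\int y\,(I_A-I_\Pi)+\int us+O(\alpha H^3r^{d-2}).$$

Also, $\int y\,(I_{\Psi\Pi}-I_\Pi)=O(\alpha^2H^2r^{d-1})$. Multiplying by $h/L^2$ and using $r\le K_0L$ proves (11).

The pair $(D',\mathbb T\setminus A')$ is feasible for $W'$. Moreover,

$$\mu'(D')-\mu(D)=\mu'(U^-)-\mu(U_0^-),$$

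$$|A'|-|A|=|U^-|-|U_0^-|+|\Psi^{-1}A'\cap U_0|-|A\cap U_0|.$$

The bound in (3) equals $h\Lambda\alpha r^{d-1}$. Combining (3), (10) and (11) therefore gives

$$h\int u\,(\Delta s-s/L^2)\le Ch\Lambda\eta\,r^{d-1}.$$

We use both signs of $s$. We also move the center from the nearest grid point to $x_*'$, which changes the following expression by at most $CH\alpha$. The result is

$$\Big|r^{1-d}\int u(x')\Big(\Delta\psi-\frac{r^2}{L^2}\psi\Big)\Big(\frac{x'-x_*'}r\Big)\,dx'\Big|\le CH\eta(r).\tag{12}$$

### Step 6. Conclusion

For $\psi_2$ and $r=K_0L$, we have $\eta\to0$ by (7). Thus (12) and the choice of $\chi$ give $|\bar u(\kappa L)|\le H/20+o(H)$.

For $\psi_1$, (12) gives

$$|\bar u(r/2)-\bar u(r)|\le H\big(\|\psi_1\|_1r^2/L^2+C\eta(r)\big).$$

Sum over $r=2^{-j}\kappa L\ge KH$. The first terms contribute at most $H/20$. The sum of the $\eta(r)$ is at most

$$C\Big(K^{-1/2}+\frac HL\log\frac LH+\sqrt{\rho/h}\,\log n+\lambda^{-1/8}\Big)=CK^{-1/2}+o(1).$$

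Applying (7) at the smallest scale, we find

$$M\le H\big(\tfrac1{10}+CK^{-1/2}+o(1)\big).$$

For large $K$ this contradicts $H<4M$, and the proposition follows. □

## 5 Final discussion

In dimensions two to four, the choice of solution concept determines the rate of convergence on $\mathcal U$. The Shapley value spreads every observation over a ball, whatever the rest of the sample may be. The nucleolus uses the same balls, but balances the weights along the level sets of the estimate.

The exponent has a simple interpretation. A region of thickness $h$ and width $\sqrt h$ contains about $mh^{(d+1)/2}$ observations. Its relative fluctuation equals $h$ when $h=m^{-2/(d+5)}$. In dimension five this bandwidth reaches the spacing between observations, and the balls cease to cover the support.

The results have two further consequences for $d=2,3,4$. First, the lower bound $t_0$ can be removed by modifying the sample. Replace each observation, with probability one half, by a point with the uniform density $f_0$ on $B$. The mixture $(f+f_0)/2$ belongs to $\mathcal F$ even when $f$ is not bounded below, so $2\hat f_\nu-f_0$ has the rate of Theorem 3. Second, suppose that $f$ is $C^2$ near $x$, with $f(x)>0$ and $\nabla f(x)\neq0$. Applying Theorem 2 to balls tangent to nearby level surfaces gives $\hat f(x)-f(x)=O_P(m^{-2/(d+5)})$.

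We have not determined the limiting distribution of this error, nor the exact risk of the nucleolus for $d\ge5$. Both questions, together with the choice of $h$ from the data, deserve further study.

## References

Birgé L (1989) The Grenander estimator: a nonasymptotic approach. Annals of Statistics 17:1532-1549

Chambolle A, Morini M, Ponsiglione M (2012) A nonlocal mean curvature flow and its semi-implicit time-discrete approximation. SIAM Journal on Mathematical Analysis 44:4048-4077

Dembin B, Elboim D, Peled R (2025) Minimal surfaces in strongly correlated random environments. arXiv:2504.10379

Dudley RM (1974) Metric entropy of some classes of sets with differentiable boundaries. Journal of Approximation Theory 10:227-236

Dutta B, Ray D (1989) A concept of egalitarianism under participation constraints. Econometrica 57:615-635

Faigle U, Kern W, Kuipers J (2001) On the computation of the nucleolus of a cooperative game. International Journal of Game Theory 30:79-98

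Fujishige S (1980) Lexicographically optimal base of a polymatroid with respect to a weight vector. Mathematics of Operations Research 5:186-196

García-Jurado I, Méndez-Naya L, Sánchez-Sellero C (2004) Density estimation using game theory. Mathematical Methods of Operations Research 59

García Trillos N, Slepčev D (2015) On the rate of convergence of empirical measures in ∞-transportation distance. Canadian Journal of Mathematics 67:1358-1383

Giusti E (1984) Minimal Surfaces and Functions of Bounded Variation. Birkhäuser

Grinstein G, Ma SK (1982) Roughening and lower critical dimension in the random-field Ising model. Physical Review Letters 49:685-688

Hartigan JA (1987) Estimation of a convex density contour in two dimensions. Journal of the American Statistical Association 82:267-270

Huber PJ, Strassen V (1973) Minimax tests and the Neyman-Pearson lemma for capacities. Annals of Statistics 1:251-263

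Hütter JC, Rigollet P (2016) Optimal rates for total variation denoising. arXiv:1603.09388

Klass MJ (1980) Precision bounds for the relative error in the approximation of $E|S_n|$ and extensions. Annals of Probability 8:350-367

Kneser M (1951) Über den Rand von Parallelkörpern. Mathematische Nachrichten 5:241-251

Maggi F (2012) Sets of Finite Perimeter and Geometric Variational Problems. Cambridge University Press

Peleg B, Sudhölter P (2007) Introduction to the Theory of Cooperative Games, second edition. Springer

Polonik W (1995) Density estimation under qualitative assumptions in higher dimensions. Journal of Multivariate Analysis 55:61-81

Sadhanala V, Wang YX, Tibshirani R (2016) Total variation classes beyond 1d: minimax rates, and the limitations of linear smoothers. arXiv:1605.08400

Schmeidler D (1969) The nucleolus of a characteristic function game. SIAM Journal on Applied Mathematics 17:1163-1170

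Tsybakov AB (1997) On nonparametric estimation of density level sets. Annals of Statistics 25:948-969

Tsybakov AB (2009) Introduction to Nonparametric Estimation. Springer

Villain J (1982) Commensurate-incommensurate transition with frozen impurities. Journal de Physique Lettres 43:551-558

Walther G (1997) Granulometric smoothing. Annals of Statistics 25:2273-2299

Yatracos YG (1985) Rates of convergence of minimum distance estimators and Kolmogorov's entropy. Annals of Statistics 13:768-774

Zhang T (2026) Elementwise error, risk, and level-set geometry for two-dimensional total variation denoising. arXiv:2611.40270
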